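# The upcrossings index of a Markov chain: sharp bounds and consequences for estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** For general stationary sequences, the extremal index $\theta$ and the upcrossings index $\eta$ can take any values with $0<\theta\le\eta\le1$. We ask which values are possible for Markov chains. For stochastically monotone chains, and for a second class defined by smoothness and no-return conditions, the attainable pairs are exactly those with $\theta\le\eta^2/(2-\eta)$. Equivalently, $2(1-\chi)^2/(2-\chi)\le\theta\le1-\chi$, where $\chi$ is the lag-one tail dependence coefficient. This follows from a comparison theorem, by which the simple random walk bounds the number and duration of the oscillations in a cluster. For reversible chains we determine all limiting distributions of the number of upcrossings in a cluster. We also obtain a sharp bound on the asymptotic variance of the blocks estimator of $\eta$, and the optimal exponential rate for the bias of the runs estimators.

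## 1 Introduction

The clustering of extremes of a stationary sequence $\mathbf X=\{X_n\}$ can be measured by counting the exceedances of a high level or by counting its upcrossings. We assume that the marginal distribution is continuous and, without loss of generality, uniform on $(0,1)$. For a level $u$, write $\bar u=1-u$ and
$$I_l=\mathbf 1_{\{X_l\le u<X_{l+1}\}},\qquad \psi(u)=E[I_0],\qquad \widetilde N_r=\sum_{l=1}^rI_l,\qquad M_r=\max_{1\le l\le r}X_l .$$

The sequence has extremal index $\theta$ (Leadbetter (1983) [7]) if $P(M_n\le u_n)\to e^{-\theta\tau}$ whenever $n\bar u_n\to\tau>0$. It has upcrossings index $\eta$ (Ferreira (2006) [4]) if for each $\nu>0$ there are levels $u_n=u_n^{(\nu)}\to1$ such that
$$n\psi(u_n)\to\nu\qquad\text{and}\qquad P(\widetilde N_n=0)\to e^{-\eta\nu}.\tag{1.1}$$
Since $P(\widetilde N_n=0)-P(M_n\le u_n)\to0$, the indices are related by $\eta\nu=\theta\tau$ [4]. When both are positive, this relation and the Lipschitz continuity of $\psi$ give
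$$d:=\lim_{u\to1}\frac{\psi(u)}{\bar u}=\frac\theta\eta .\tag{1.2}$$
Here $1-d=\chi=\lim_{u\to1}P(X_1>u\mid X_0>u)$ is the tail dependence coefficient.

Under the condition $\Delta(u_n)$ of Hsing *et al.* (1988) [5], which follows from strong mixing, there are block lengths $r_n\to\infty$, $r_n=o(n)$, such that $P(\widetilde N_n=0)-P(\widetilde N_{r_n}=0)^{[n/r_n]}\to0$ ([4], Lemma 2.1). For these lengths, the second limit in (1.1) is equivalent to
$$E[\widetilde N_{r_n}\mid\widetilde N_{r_n}>0]\to1/\eta .\tag{1.3}$$

Martins and Sebastião (2015) [9] use (1.3) to estimate $\eta$. They note that $\theta\le\eta$, and they regard the two indices as complementary descriptions of a cluster. In general no other constraint holds.

**Example 1.1** Let $X_n=\max_i\alpha_iY_{n-i}$, with i.i.d. unit Fréchet $Y_n$ and finitely many nonzero coefficients $\alpha_i\ge0$, the largest equal to $1$. Then $1/\theta=\sum_i\alpha_i$ and $1/\eta=\sum_i(\alpha_i-\alpha_{i-1})_+$. Take isolated coefficients with sum $1/\eta$, the last equal to $1$, and follow it immediately by nonincreasing coefficients with sum $1/\theta-1/\eta$. This gives any pair $0<\theta\le\eta\le1$.

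We ask what happens for Markov chains, which are standard models for serially dependent extremes. Under the conditions of Smith (1992) [15] and Perfekt (1994) [10] (see also Segers (2007) [13]), a chain near a high level behaves like a multiplicative random walk, its tail chain. After standardization, its i.i.d. multipliers satisfy $A_l\ge0$ and $E[A]\le1$, and
$$\theta=E\Big[\Big(1-\sup_{l\ge1}A_1\cdots A_l\Big)_+\Big],\qquad d=E[(1-A)_+].\tag{1.4}$$

Roberts *et al.* (2006) [11] relate positivity of $\theta$ to geometric ergodicity. For multipliers coming from a Lévy process, Dębicki and Hashorva (2017) ([2], Theorem 3.1) prove $\theta\ge(1-2h)_+/(1-h)$, where $h=E[\sqrt A]$. Spitzer's identity (see Siegmund (1985) [14]) improves this to $\theta\ge1-h\ge1-\sqrt{1-d^2}$, which is the best bound in terms of $d$ that we could extract from earlier work.

We show that the optimal bound is $2d^2/(1+d)$, about four times larger for small $d$. It holds without assuming that a tail chain exists, and it is one of a family of sharp inequalities for the whole cluster. The main step is an $L^2$ bound on the operator that leads from one upcrossing to the next.

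Several tools have precedents. The weighted inequality in Lemma A.1 is a Schur test of the kind used for spectral bounds on graphs by Dodziuk and Karp (1988) [3]. It is known that escape probabilities can be bounded below using only the symmetrized chain (see Balázs and Folly (2016) [1]). The square root weight in Lemma A.2 follows Lovász and Simonovits (1993) [8]. Spectral representations of passage times of reversible chains are classical (Keilson (1979) [6]).

Section 2 contains the main results, and Section 3 applies them to the estimators of [9]. Section 4 concludes, and the proofs are in the appendix.

## 2 Clusters of upcrossings of a Markov chain

From now on $\mathbf X=\{X_n\}_{n\in\mathbb Z}$ is a stationary time-homogeneous Markov chain with transition operator $\Pi$. We assume that the limit $d$ in (1.2) exists and is positive, and we put
$$\rho=\frac{1-d}{1+d}.$$

### 2.1 Regular chains

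For a stationary real sequence with any marginal distribution, define the function $D$ by
$$D(X_0)=\tfrac12E\big[\operatorname{sgn}(X_0-X_1)+\operatorname{sgn}(X_0-X_{-1})\,\big|\,X_0\big].$$
By stationarity,
$$E[D(X_0);\,X_0>u]=\tfrac12E\big[\operatorname{sgn}(X_0-X_1)(\mathbf 1_{\{X_0>u\}}-\mathbf 1_{\{X_1>u\}})\big]=\psi(u).\tag{2.1}$$
Thus $D=-\psi'$ for uniform marginals. Let also
$$R(v,u,r)=\sum_{l=2}^rP\Big(\min_{0<i<l}X_i\le v,\ X_l>u\ \Big|\ X_0>u\Big).$$

We call the chain **regular** if it satisfies at least one of the following conditions.

**Condition M.** The chain is stochastically monotone, that is, $\Pi$ preserves nondecreasing functions.

**Condition S.** $D(x)\to d$ as $x\to1$ and, for each $v<1$, $R(v,u,r)\to0$ whenever $u\to1$ and $r\bar u\to0$.

Condition M covers max-autoregressions and the recursions $X_n=A_nX_{n-1}+B_n$ with $A_n\ge0$. Under M, the function $\Pi^l\mathbf 1_{(u,1)}$ is nondecreasing with integral $\bar u$. The strong Markov property then gives
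$$R(v,u,r)\le r\bar u/\bar v .\tag{2.2}$$

The first part of S is (1.2) in differentiated form. It holds, for instance, if $\psi$ is convex or concave near $1$. The second part says that a cluster ends once the chain is back at ordinary levels. It holds if, for each $v<1$, the transition densities from points $x\le v$ are uniformly bounded.

### 2.2 Comparison with the simple random walk

Let $P_u=P(\,\cdot\mid I_0=1)$, and let $T_1<T_2<\cdots$ be the positive times $l$ with $I_l=1$. Take sequences with
$$u_n\to1,\qquad r_n\to\infty,\qquad r_n\bar u_n\to0,$$
and write $P_n=P_{u_n}$ and $q_{n,j}=P_n(T_j\le r_n)$, with $q_{n,0}=1$. Define
$$G_d(s)=\frac{1-\sqrt{1-(1-d^2)s^2}}{1+\sqrt{1-(1-d^2)s^2}},\qquad\text{so that }G_d(1)=\rho .$$
This is the generating function of the time between successive upcrossings for the simple random walk that steps down with probability $(1+d)/2$.

**Theorem 2.1** *For a regular chain the following hold.*

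(a) $\displaystyle\lim_{m\to\infty}\limsup_n\sum_{l=m}^{r_n}P_n(I_l=1)=0$.

(b) *For all $j,m\ge1$ and all $s\ge1$ with $(1-d^2)s^2\le1$,*
$$\limsup_nE_n[s^{T_j};\,T_j\le m]\le G_d(s)^j .$$

(c) *$\limsup_nq_{n,j}\le\rho^j$ for all $j$. If $q_{n,1}\to\rho$, then $q_{n,j}\to\rho^j$ for all $j$.*

(d) *If the chain is reversible, every subsequential limit of $(q_{n,j})_{j\ge0}$ has the form $q_j=\int x^j\,\omega(dx)$, for a probability measure $\omega$ on $[0,\rho]$.*

Part (c) is the gambler's ruin bound, although the chain may make large jumps and need not be reversible.

### 2.3 The attainable indices

**Example 2.1 (Random coefficient max-autoregression)** Let $A\ge0$ satisfy $E[A]\le1$ and $d=E[(1-A)_+]>0$. Put $X_n=1-V_n$, where
$$V_n=\min\{V_{n-1}/A_n,\ Z_n\},\qquad P(Z>y)=\frac{1-y}{E[(1-Ay)_+]},\quad0\le y\le1,$$
and all the $A_n$ and $Z_n$ are independent. This is a monotone, strongly mixing chain with uniform marginals, and its tail chain has multiplier $A$.

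**Example 2.2 (Lazy random walk)** Given $d\in(0,1]$ and $x\in[0,\rho]$, let
$$p_+=\frac{dx}{1-x},\qquad p_-=\frac d{1-x}.$$
The restriction $x\le\rho$ is equivalent to $p_++p_-\le1$. In Example 2.1, let $A$ equal $1/x$, $x$ and $1$ with probabilities $p_+$, $p_-$ and $1-p_+-p_-$. Then $q_{n,j}\to x^j$, $\eta=1-x$ and $\theta=d(1-x)$. For $x=\rho$, equality holds in Theorem 2.1(b) as $m\to\infty$.

**Theorem 2.2** *If a regular chain has positive extremal and upcrossings indices, then*
$$\theta\le\frac{\eta^2}{2-\eta}.\tag{2.3}$$
*Conversely, every pair in $(0,1]^2$ satisfying (2.3) is attained by a monotone, strongly mixing chain.*

The first assertion needs no mixing condition. By (1.2), it is equivalent to $\eta\ge2d/(1+d)$ and to $\theta\ge2d^2/(1+d)$. It also extends to every chain for which (1.4) holds, whether regular or not.

**Corollary 2.1** *If $A_1,A_2,\ldots$ are i.i.d. and nonnegative, with $E[A]\le1$ and $d=E[(1-A)_+]$, then*
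$$\frac{2d^2}{1+d}\le E\Big[\Big(1-\sup_{l\ge1}A_1\cdots A_l\Big)_+\Big]\le d .$$
*Both bounds are attained for every $d$.*

**Remark 1** The moving maxima process of [9] has $\theta=1/3$ and $\eta=1/2$, whereas (2.3) would require $\theta\le1/6$. No regular chain has these indices.

**Remark 2** The second part of Condition S cannot be omitted. The negatively correlated AR(1) chain in Example 2.2 of [9] has $D=1$ near the right endpoint and $\theta=\eta<1$. It returns to high levels through its lower tail.

### 2.4 The cluster size distribution

Let $\widetilde\pi_n$ be the law of $\widetilde N_{r_n}$ given $\widetilde N_{r_n}>0$.

**Theorem 2.3** *Suppose that a regular chain has positive indices $\theta$ and $\eta$, and that (1.3) holds. Then the second moments of the laws $\widetilde\pi_n$ are uniformly integrable. Every limit point $\widetilde\pi$ has mean $1/\eta$ and satisfies*
$$\sum_{i>j}(i-j)\,\widetilde\pi(i)\le\frac1\eta\Big(\frac{\eta-\theta}{\eta+\theta}\Big)^j\quad(j\ge1),\qquad\qquad\sigma^2:=\sum_ii^2\,\widetilde\pi(i)\le\frac1\theta .\tag{2.4}$$
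*If equality holds in (2.3), then $\widetilde\pi(i)=\eta(1-\eta)^{i-1}$ and equality holds throughout (2.4).*

Thus the mean square number of upcrossings in a cluster is at most the mean number of exceedances. For reversible chains the description is complete.

**Theorem 2.4** *Fix $d\in(0,1]$. The limit laws $\widetilde\pi$ of reversible chains satisfying the assumptions of Theorem 2.3 with $\theta/\eta=d$ are exactly the mixtures*
$$\widetilde\pi(i)=\int_{[0,\rho]}(1-x)x^{i-1}\,\widetilde\omega(dx),\qquad i\ge1,$$
*where $\widetilde\omega$ is an arbitrary probability measure on $[0,\rho]$. Each of them is attained by a strongly mixing chain.*

## 3 Consequences for estimation

### 3.1 The blocks estimator

Under the conditions of Corollary 2.1 of [9], the blocks estimator has asymptotic variance $\eta(\eta^2\sigma^2-1)/\nu$, where $\sigma^2$ is the limiting second moment of the cluster size. For regular chains, Theorem 2.3 gives
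$$\frac\eta\nu(\eta^2\sigma^2-1)\le\frac\eta\nu\Big(\frac{\eta^2}\theta-1\Big),$$
and Example 2.2 with $x=\rho$ attains the bound on $\sigma^2$. For reversible regular chains, Theorem 2.4 and Jensen's inequality give $\sigma^2\ge(2-\eta)/\eta^2$. The variance is then at least $\eta(1-\eta)/\nu$, so the normal limit is nondegenerate whenever $\eta<1$.

### 3.2 The runs estimators

The runs estimator with run parameter $k$ (Sebastião *et al.* (2013) [12] for $k=3$, and [9] in general) is the empirical version of $P_u(T_1\ge k)$. In [9] it is used under a local dependence condition $\widetilde D^{(k)}(u_n)$, which is checked graphically. For regular chains its asymptotic bias can be bounded without that condition.

**Corollary 3.1** *Under the assumptions of Theorem 2.3, for every $k\ge2$,*
$$0\le\liminf_n\big(P_n(T_1\ge k)-\eta\big)\le\limsup_n\big(P_n(T_1\ge k)-\eta\big)\le(1-d^2)^{k/2}.$$
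*For $d<1$ and the chain of Example 2.2 with $x=\rho$, the limit is of order $k^{-3/2}(1-d^2)^{k/2}$. Hence the exponential rate is optimal.*

The quantity $d$ is estimated by the ratio of upcrossings to exceedances, which needs no declustering. The corollary therefore gives a rule for choosing $k$.

### 3.3 A check on Markov models

Inequality (2.3) can be used to check a model. For example, [9] reports $\eta\approx0.8$ for the DAX log-returns. A regular Markov chain with $\eta=0.8$ must have $\theta\le8/15$ and $\chi\ge1/3$.

## 4 Conclusions

For regular Markov chains, the lag-one coefficient $\chi$ gives sharp bounds on both indices, on the cluster size distribution and on the duration of clusters. The simple random walk is extremal for all of them. For nonreversible chains, the inequalities (2.4) are sharp for each $d$, but we have not determined the exact set of limit laws. Chains with tail switching are not covered.

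## Appendix A: Proofs for Sections 2 and 3

### A.1 The operator between successive upcrossings

**Lemma A.1** *Let $\mathbf Y$ be a stationary real Markov chain with any marginal law $\mu$. Let $v<u$, $\psi(u)>0$ and $0<\delta<1$, and suppose that $D\ge\delta$ $\mu$-a.e. on $(v,\infty)$. Put $\kappa=\min\{i\ge1:Y_i\le v\}$, and let $\mathcal H$ be the $L^2$ space of the law of $(Y_0,Y_1)$ under $P_u$.*

*For $1\le s\le(1-\delta^2)^{-1/2}$ there is an operator $K_s$ on $\mathcal H$ such that*
$$\|K_s\|\le G_\delta(s),\qquad E_u[s^{T_j};\,T_j<\kappa]=\langle1,K_s^j1\rangle\quad(j\ge1).$$
*If $\mathbf Y$ is reversible, then $\langle1,K_1^j1\rangle$, $j\ge0$, are the moments of a probability measure on $[0,G_\delta(1)]$.*

*Proof.* Let $Q$ be the law of $(Y_0,Y_1)$. Let $Q_\uparrow$ and $Q_\downarrow$ be its restrictions to $\{x\le u<y\}$ and $\{y\le u<x\}$. Both have mass $\psi(u)$.

Let $C$ be either $C_-=(v,u]$ or $C_+=(u,\infty)$, and let $\zeta$ be the exit time from $C$. Put $(Q_{\rm out},Q_{\rm in})=(Q_\uparrow,Q_\downarrow)$ for $C_-$, and $(Q_{\rm out},Q_{\rm in})=(Q_\downarrow,Q_\uparrow)$ for $C_+$. For $g\in L^2(Q_{\rm out})$, extended by zero to all other pairs, define
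$$f_\infty(x)=\mathbf 1_C(x)\,E\big[s^\zeta g(Y_{\zeta-1},Y_\zeta);\,\zeta<\infty\mid Y_0=x\big].$$
Consider the map from $g$ to the function $(x,y)\mapsto f_\infty(y)$ in $L^2(Q_{\rm in})$. Call it $L$ when $C=C_-$, and $H$ when $C=C_+$. By the strong Markov property, $K_s=HL$ satisfies the stated identity. It remains to bound the norms, and for this it suffices to take $g$ bounded and nonnegative.

Let $f=f_m$ be defined like $f_\infty$, with the restriction $\zeta\le m$. This function is bounded, and on $C$,
$$f_m(x)\le f_{m+1}(x)=s\int\Pi(x,dy)\,\big(f_m(y)+g(x,y)\big).$$
Put $a^2=\int f(x)^2\,dQ_{\rm out}$ and $b^2=\int f(y)^2\,dQ_{\rm in}$, and let $\|g\|$ be the norm in $L^2(Q_{\rm out})$. Multiplying by $f$, integrating and using the Cauchy–Schwarz inequality gives
$$\frac1s\int f^2d\mu\le\int f(x)f(y)\,dQ+a\|g\|.\tag{A.1}$$

The equation $(1+\delta)\lambda+(1-\delta)/\lambda=2/s$ has roots
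$$\lambda_\pm=\frac{1\pm\sqrt{1-(1-\delta^2)s^2}}{(1+\delta)s}\in(0,1].$$
Take $\lambda=\lambda_\pm$ when $C=C_\pm$, and set
$$w(x,y)=\frac{\lambda^{-1}+\lambda}2-\frac{\lambda^{-1}-\lambda}2\operatorname{sgn}(x-y).$$
Since $w(x,y)w(y,x)\ge1$,
$$2f(x)f(y)\le w(x,y)f(x)^2+w(y,x)f(y)^2 .\tag{A.2}$$
The function $f$ vanishes outside $(v,\infty)$. So the $Q$-integral of the right side of (A.2) is
$$\int f^2\big(\lambda^{-1}+\lambda-(\lambda^{-1}-\lambda)D\big)\,d\mu\le\frac2s\int f^2d\mu .$$

On a pair that crosses $u$, the left side of (A.2) is zero. The right side is $\beta f^2$ evaluated at the endpoint in $C$, if there is one, where $\beta=1/\lambda_-$ for $C_-$ and $\beta=\lambda_+$ for $C_+$. Therefore
$$2\int f(x)f(y)\,dQ\le\frac2s\int f^2d\mu-\beta(a^2+b^2).$$
Combining this with (A.1),
$$\beta b^2\le2a\|g\|-\beta a^2\le\|g\|^2/\beta .$$
Letting $m\to\infty$ gives $\|L\|\le\lambda_-$ and $\|H\|\le1/\lambda_+$. Hence $\|K_s\|\le\lambda_-/\lambda_+=G_\delta(s)$.

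Now let $\mathbf Y$ be reversible and $s=1$. The interchange of coordinates $J$ is an isometry between $L^2(Q_\uparrow)$ and $L^2(Q_\downarrow)$. We have $K_1=H'L'$, with $H'=HJ$ and $L'=JL$. Put $\hat g(x)=\mathbf 1_{C_-}(x)\int\Pi(x,dy)g(x,y)$, and let $\Pi_-=\mathbf 1_{C_-}\Pi\mathbf 1_{C_-}$, which is a self-adjoint contraction of $L^2(\mu)$. Then
$$\int g'\,L'g\,dQ_\uparrow=\sum_{l\ge0}\langle\hat g',\Pi_-^l\hat g\rangle_\mu .$$
Since $\sum_{l<2k}t^l\ge0$ on $[-1,1]$, the operator $L'$ is self-adjoint and positive semidefinite. The same argument on $C_+$ applies to $H'$.

Also $H'1=1$, because a stationary chain that enters $C_+$ almost surely leaves it again. Hence $H'^{1/2}1=1$, and
$$\langle1,K_1^j1\rangle=\langle1,(H'^{1/2}L'H'^{1/2})^j1\rangle .$$
The operator in parentheses is self-adjoint with spectrum in $[0,G_\delta(1)]$, so the spectral theorem completes the proof. $\square$

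Choose $s_0>1$ with $G_\delta(s_0)<1$. The lemma gives
$$\sum_{l\ge m}P_u(I_l=1,\ l<\kappa)\le s_0^{-m}\sum_{j\ge1}G_\delta(s_0)^j .\tag{A.3}$$

### A.2 Reduction to Lemma A.1

**Lemma A.2** *For a regular chain, Theorem 2.1(a) holds. Moreover, there are stationary chains $\mathbf Y^{(n)}$, levels $v_n<u_n$ and numbers $\delta_n\to d$ that satisfy the assumptions of Lemma A.1 for large $n$, and such that for all fixed $j$ and $l$,*
$$P_n(T_j=l)-P_n^{\mathbf Y^{(n)}}(T_j=l<\kappa)\to0 .\tag{A.4}$$
*If $\mathbf X$ is reversible, so are the $\mathbf Y^{(n)}$.*

*Proof under S.* Take $\mathbf Y^{(n)}=\mathbf X$. Let $v_n\to1$ so slowly that $v_n<u_n$ and $R(v_n,u_n,r_n)\to0$. Since $D\to d$, suitable $\delta_n$ exist. By stationarity,
$$\sum_{l\le r_n}P_n(I_l=1,\ \kappa\le l)\le\frac{\bar u_n}{\psi(u_n)}R(v_n,u_n,r_n)\to0 .$$
This proves (A.4). Together with (A.3) for $\delta=d/2$, it also proves (a).

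*Proof under M.* Write $e_w=\mathbf 1_{(w,1)}$.

*Step 1: summability.* Put $\delta=d/2$, and fix $v$ such that $\psi(w)\ge\delta\bar w$ for all $w\ge v$. Let
$$\Lambda(f)=\int_0^1f(x)(1-x)^{-1/2}dx,\qquad\text{so that }\Lambda(e_w)=2\sqrt{\bar w}.$$
For $w\ge v$, the function $h=\Pi e_w$ takes values in $[0,1]$ and has integral $\bar w$. Its integral over $(w,1)$ is $t=\bar w-\psi(w)\le(1-\delta)\bar w$. The weight in $\Lambda$ is increasing, so
$$\Lambda(h)\le2\sqrt t+\frac{\bar w-t}{\sqrt{\bar w}}\le c\,\Lambda(e_w),\qquad c=\sqrt{1-\delta}+\frac\delta2<1 .$$

Every bounded nondecreasing $f\ge0$ that vanishes on $(0,v]$ is a.e. a positive mixture of such $e_w$. Hence $\Lambda(\Pi f)\le c\Lambda(f)$. For $u>v$, apply this to $f_0=e_u$ and $f_{l+1}=e_v\Pi f_l$, which are nondecreasing by M. We get
$$P(X_0>u,\ X_1,\ldots,X_{l-1}>v,\ X_l>u)=\int_u^1f_l\le\sqrt{\bar u}\,\Lambda(f_l)\le2c^l\bar u .$$
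With (2.2), this yields
$$\sum_{l=m}^rP(X_l>u\mid X_0>u)\le\frac{2c^m}{1-c}+\frac{r\bar u}{\bar v}.$$
Since $P_u(I_l=1)\le P(X_0>u,X_l>u)/\psi(u)$, part (a) follows.

*Step 2: discretization.* Write $u=u_n$, and let
$$\epsilon_n=\sup\{|\psi(x)/\bar x-d|:\ \bar x\le\sqrt{\bar u}\}.$$
Choose $N=N_n\to\infty$ with $N^2\epsilon_n\to0$ and $N\bar u\to0$, and put $\gamma=1-N^{-2}$. The grid points $x_i=1-\gamma^i\bar u$, $i\in\mathbb Z$, divide $(0,1)$ into cells $(x_i,x_{i+1}]\cap(0,1)$. Let $\hat X_l$ be the right endpoint of the cell containing $X_l$.

Let $\mathbf Y=\mathbf Y^{(n)}$ be the stationary Markov chain for which $(Y_0,Y_1)$ is distributed as $(\hat X_0,\hat X_1)$. It is reversible if $\mathbf X$ is. On step functions its transition operator is $\mathcal E\Pi$, where $\mathcal E$ averages over cells. In particular, $\mathbf Y$ is monotone.

Let $v_n$ be a grid point with $\frac12\sqrt{\bar u}\le\bar v_n\le\sqrt{\bar u}$. The two chains have the same $\psi$ at grid points. By (2.1), for $x_i\ge v_n$,
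$$D_{\mathbf Y}(x_{i+1})=\frac{\psi(x_i)-\psi(x_{i+1})}{x_{i+1}-x_i}\ge d-2N^2\epsilon_n .$$
So we may take $\delta_n=d-2N^2\epsilon_n-1/n$.

By (2.2) applied to $\mathbf Y$, the restriction $l<\kappa$ changes the second term of (A.4) by $O(\bar u/\bar v_n)=o(1)$. By inclusion–exclusion and stationarity, it remains to prove that
$$P(X_i>u,\ i\in F)-P(Y_i>u,\ i\in F)=o(\bar u)$$
for each fixed set $F$ of integers with $\min F=0$ and $\max F=l \geq 1$.

The first probability is $\int e_u\,\Pi b_1\Pi b_2\cdots\Pi b_l$, where each $b_i$ is multiplication by $e_u$ or by $1$, and the last factor is the function $b_l=e_u$. The second is the same expression with $\mathcal E\Pi$ in place of $\Pi$. Replacing one factor at a time writes the difference as a sum of $l$ terms $\int\phi\,(h-\mathcal Eh)$. In each term, $\phi$ and $h$ take values in $[0,1]$ and have integrals at most $\bar u$, and $h$ is nondecreasing.

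Choose a grid point $z$ with $N\bar u\le\bar z\le2N\bar u$. On $(0,z]$ we have $h\le\bar u/\bar z\le1/N$, so this interval contributes at most $\bar u/N$. The cells in $(z,1)$ have length at most $2\bar u/N$, and the oscillations of $h$ on them add up to at most $1$. They contribute at most $2\bar u/N$. The whole difference is therefore at most $3l\bar u/N=o(\bar u)$ in absolute value. $\square$

### A.3 Proof of Theorem 2.1

Part (a) is in Lemma A.2. When $(1-d^2)s^2<1$, part (b) follows from (A.4) and Lemma A.1, because $G_{\delta_n}(s)\to G_d(s)$. The endpoint follows by continuity in $s$, since $m$ is fixed.

Let $K^{(n)}$ be the operator $K_1$ of $\mathbf Y^{(n)}$, and let $\rho_n=G_{\delta_n}(1)\to\rho$. By (a), (A.3) and (A.4),
$$q_{n,j}-\langle1,(K^{(n)})^j1\rangle\to0,\qquad\|K^{(n)}\|\le\rho_n .$$
This gives the bound in (c). It also gives (d), by weak compactness of the probability measures on $[0,1]$. Finally, if $q_{n,1}\to\rho$, then
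$$\|K^{(n)}1-\rho_n1\|^2\le2\rho_n\big(\rho_n-\langle1,K^{(n)}1\rangle\big)\to0 .$$
By induction $\|(K^{(n)})^j1-\rho_n^j1\|\to0$, and so $q_{n,j}\to\rho^j$. $\square$

We record two consequences. Counting the upcrossings that are followed by at least $j$ others in the same block gives
$$E[(\widetilde N_r-j)_+]=\psi(u)\sum_{l=0}^{r-1}P_u(T_j\le l),\qquad P(\widetilde N_r>0)=\psi(u)\sum_{l=0}^{r-1}P_u(T_1>l).\tag{A.5}$$
By (a), it follows that
$$\frac{E[(\widetilde N_{r_n}-j)_+]}{E[\widetilde N_{r_n}]}=q_{n,j}+o(1),\qquad\frac{P(\widetilde N_{r_n}>0)}{E[\widetilde N_{r_n}]}=1-q_{n,1}+o(1).\tag{A.6}$$
In particular, by (1.3), a strongly mixing regular chain with $q_{n,1}\to q_1$ has $\eta=1-q_1$ and $\theta=d\eta$.

### A.4 Verification of Examples 2.1 and 2.2

The right derivative of $E[(1-Ay)_+]/(1-y)$ has the sign of $E[1-A;\,Ay<1]$. For $y<1$ this is at least $1-E[A]\ge0$. Hence $Z$ is a well-defined variable in $(0,1]$. If $V_0$ is uniform, then $P(V_0/A>y)=E[(1-Ay)_+]$, so $V_1$ is uniform. The recursion is clearly monotone.

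Two copies with the same innovations coincide once $A_1\cdots A_l$ is below both starting values. This happens almost surely, since $E[\sqrt A]<1$. The chain is therefore strongly mixing.

Given $X_0>u$, the variable $W=V_0/\bar u$ is uniform. Also $V_l=\min\{V_0/(A_1\cdots A_l),V_l^*\}$, where $V_l^*>0$ depends only on the innovations. As $u\to1$, the exceedance indicators therefore converge in law to
$$\mathbf 1_{\{W<A_1\cdots A_l\}},\qquad l\ge0.\tag{A.7}$$
In particular, $\psi(u)/\bar u\to E[(1-A)_+]$.

In Example 2.2 we have $E[A]\le1$ and $E[(1-A)_+]=d$. The indicators (A.7) are $\mathbf 1_{\{S_l\ge0\}}$, where $S$ is a walk with steps $\pm1$ of probabilities $p_\pm$, and $P(S_0=i)=(1-x)x^i$ for $i\ge0$. For $x=0$, a downward step kills the walk. Since $p_+=xp_-$,
$$P(S_1=i)=P(S_0=i)-d\,\mathbf 1_{\{i=0\}},\qquad i\ge0.$$
Subtracting $P(X_0>u,X_1>u,\,\cdot\,)$ from $P(X_1>u,\,\cdot\,)$ shows that, after an upcrossing, the limiting walk starts from $0$.

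The walk reaches $-1$ almost surely and then returns to $0$ with probability $x$. With Theorem 2.1(a), this gives $q_{n,j}\to x^j$, and the values of $\eta$ and $\theta$ follow from (A.6). For $x=\rho$ we have $p_\pm=(1\mp d)/2$, and the product of the two first passage generating functions is $G_d(s)$. $\square$

### A.5 Proof of Theorem 2.2 and Corollary 2.1

By (A.5),
$$P(\widetilde N_r>0)\ge r\psi(u)P_u(T_1>r).\tag{A.8}$$
Taking $r=n$ and $u=u_n^{(\nu)}$ gives
$$\limsup_nP_u(T_1>n)\le(1-e^{-\eta\nu})/\nu\le\eta .$$
Choose $\nu_k\to0$. Then choose $n_k\to\infty$ so fast that $u=u_{n_k}^{(\nu_k)}$ satisfies $n_k\bar u\le2\nu_k/d$ and $P_u(T_1>n_k)\le\eta+1/k$. Theorem 2.1(c), applied along this sequence, gives $\eta\ge1-\rho=2d/(1+d)$. With $d=\theta/\eta$, this is (2.3).

Conversely, (2.3) says that $d=\theta/\eta\le1$ and $x=1-\eta$ satisfy $x\le\rho$. Example 2.2 then has the required indices.

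In the corollary, the upper bound and the case $d=0$ are immediate. For $d>0$, use the chain of Example 2.1, and put
$$\theta_0=1,\qquad\theta_l=P\Big(\max_{1\le i\le l}A_1\cdots A_i\le W\Big).$$
Decomposing according to the last exceedance and using (A.7) gives $P(M_{r+1}>u)/\bar u\to\sum_{l=0}^r\theta_l$. Since $P(M_{r+1}>u)\ge P(\widetilde N_r>0)$, inequality (A.8) and Theorem 2.1(b) with $s=1$ give
$$\sum_{l=0}^r\theta_l\ge rd(1-\rho).$$
Divide by $r$ and let $r\to\infty$. The $\theta_l$ decrease to the expectation in the corollary, which proves the lower bound. In Example 2.2 that expectation equals $d(1-x)$, so $x=\rho$ and $x=0$ attain the two bounds. $\square$

### A.6 Proof of Theorem 2.3

By (1.3) and (A.6), we have $q_{n,1}\to1-\eta$ and
$$\sum_i(i-j)_+\,\widetilde\pi_n(i)=q_{n,j}/\eta+o(1).$$
By (A.5) and $T_j\ge j$,
$$\sum_{j\ge m}\frac{E[(\widetilde N_{r_n}-j)_+]}{E[\widetilde N_{r_n}]}\le\sum_{j\ge m}q_{n,j}\le\sum_{l=m}^{r_n}P_n(I_l=1).$$
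Since $i^2=i+2\sum_{j\ge1}(i-j)_+$, Theorem 2.1(a) gives the uniform integrability.

Along a subsequence with $\widetilde\pi_n\to\widetilde\pi$, the limits $q_j=\lim q_{n,j}$ therefore exist, and
$$\sum_i(i-j)_+\,\widetilde\pi(i)=\frac{q_j}\eta,\qquad\widetilde\pi(i)=\frac{q_{i-1}-2q_i+q_{i+1}}\eta,\qquad\eta\sigma^2=1+2\sum_{j\ge1}q_j .\tag{A.9}$$
Now $q_j\le\rho^j$, $\rho=(\eta-\theta)/(\eta+\theta)$ and $(1+\rho)/(1-\rho)=\eta/\theta$. This proves (2.4).

Equality in (2.3) means that $q_1=\rho$. Then $q_j=\rho^j$ by Theorem 2.1(c), and (A.9) gives the last assertion. $\square$

### A.7 Proof of Theorem 2.4

By Theorem 2.1(d) and (A.9), every limit law has the stated form, with
$$\widetilde\omega(dx)=(1-x)\,\omega(dx)/\eta,\qquad\eta=\int(1-x)\,\omega(dx).$$
This correspondence is a bijection of the probability measures on $[0,\rho]$. For the converse, it therefore suffices to construct, for a given $\omega$, a reversible, strongly mixing chain that satisfies S and has $q_{n,j}\to\int x^j\omega(dx)$.

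*Construction.* Let $\xi$ be the quantile function of $\omega$. Define a chain $(a_n,b_n)$ on $(0,1)^2$ as follows. At $(a,b)$, put $x=\xi(b)$ and take $p_\pm$ from Example 2.2.

- With probability $p_+$, move to $(ax,b)$.
- With probability $p_-$, move to $(a/x,b)$ if $a<x$. If $a\ge x$, redraw the state instead from the density $h(a',b')=\mathbf 1_{\{a'\ge\xi(b')\}}/(1-\xi(b'))$.
- With the remaining probability, stay at $(a,b)$.

Under Lebesgue measure, the two scaling moves balance because $p_+=xp_-$. The redraws have flow $d\cdot h\otimes h$, which is symmetric. So the chain is reversible.

A redraw occurs almost surely from every state, and two can occur consecutively. The chain is thus aperiodic and positive Harris recurrent, and hence strongly mixing.

Let $\Phi:(0,1)^2\to(0,1)$ be a measure-preserving bijection, modulo null sets, that maps each strip $(\frac1{i+1},\frac1i]\times(0,1)$ onto $(\frac1{i+1},\frac1i]$. Then $X_n=1-\Phi(a_n,b_n)$ is a reversible Markov chain with uniform marginals, and $\frac12\le\Phi(a,b)/a\le2$.

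*Condition S.* Since $x\le\rho<1$, both scaling moves change the strip when $a$ is small. A redraw increases $\Phi$ except with probability $O(a)$. Hence $D=p_--p_++O(a)=d+O(a)$.

If $X_i\le v$, then $a_i\ge\bar v/2$, while an exceedance requires $a<2\bar u$. The free lazy walk visits the site $k\ge0$ steps above its starting point $x^k/d$ times on average. So the expected number of exceedances after time $i$ and before the next redraw is at most $4\bar u/(\bar v\,d(1-\rho))$.

After a redraw, the density of the state is bounded by $1/(1-\rho)$ at all times. Therefore
$$R(v,u,r)\le\frac{4\bar u}{\bar v\,d(1-\rho)}+\frac{r\bar u}{1-\rho},$$
and S holds.

*The limit.* The events $\{X_l>u\}$ and $\{a_l<\bar u\}$ differ by a set of probability $O(\bar u^2)$. Given $a_0<\bar u$, the type $x=\xi(b_0)$ has law $\omega$, and $a_0/\bar u$ is uniform and independent of it. Within a fixed number of steps, the probability of a redraw followed by an exceedance tends to zero.

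The exceedance indicators thus converge to the $\omega$-mixture of those in Example 2.2. Every type has the same upcrossing rate $d$, so the type after an upcrossing also has limiting law $\omega$. By Section A.4 and Theorem 2.1(a), $q_{n,j}\to\int x^j\omega(dx)$. $\square$

### A.8 Proof of Corollary 3.1

Since $q_{n,1}\to1-\eta$,
$$P_n(T_1\ge k)-\eta=P_n(k\le T_1\le r_n)+o(1).$$
If $d=1$, this tends to zero by Theorem 2.1(c). Otherwise take $s=(1-d^2)^{-1/2}$, for which $G_d(s)=1$. Parts (a) and (b) of Theorem 2.1 and Markov's inequality bound the limit superior by $s^{-k}=(1-d^2)^{k/2}$.

For Example 2.2 with $x=\rho$, expanding $G_d$ shows that the limit is
$$\sum_{l\ge k/2}\frac1{l+1}\binom{2l}l\Big(\frac{1-d^2}4\Big)^l .$$
By Stirling's formula, this has the stated order. $\square$
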